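# On the signs in the 1/N expansion of some integrals over the unitary group

Claude

*Autonomous unpublished manuscript*

**Abstract.** We expand the logarithm of $I=\int DU\exp N\,{\rm Tr}\,AUBU^\dagger$ in the moments of $A$ and the free cumulants of $B$. We prove that, in each degree and at every order in $1/N^2$, all nonzero terms containing $\ell$ traces of $A$ have the sign $(-1)^{\ell-1}$. The coefficients count rooted trees, and we determine which of them vanish. The sign rule extends to any number of noncommuting matrices, square or rectangular. For one pair of square matrices it also holds for every Dyson index $\beta>0$, with expansion parameters $2/(\beta N^2)$ and $(1-2/\beta)/N$.

## 1. Introduction and notations

### 1.1. Aim and plan

Averages over the unitary group occur in multi-matrix models, in free probability and in the enumeration of branched coverings. Their expansions usually come as alternating sums, with large cancellations. The basic example is the integral of Harish-Chandra and of Itzykson and Zuber [1,2],
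$$I(A,B)=\int_{U(N)}DU\,\exp N\,{\rm Tr}\,AUBU^\dagger .\tag{1.1}$$

Zinn-Justin and Zuber end their study of (1.1) with two tables of the large $N$ limit of $N^{-2}\log I$ [3]. The second uses the moments $\theta_p$ of $A$ and the free cumulants $\phi_p$ of $B$. For traceless $A$, its entry of degree six is
$$\tfrac16\theta_6\phi_6-\theta_4\theta_2\big(\phi_6+\phi_4\phi_2+\tfrac12\phi_3^2\big)-\tfrac12\theta_3^2\big(\phi_6+\phi_4\phi_2+\phi_3^2+\tfrac13\phi_2^3\big)+\tfrac16\theta_2^3\big(7\phi_6+12\phi_4\phi_2+5\phi_3^2+2\phi_2^3\big).$$
The authors comment on the denominators, and wonder which rooted objects are being counted. The table has another feature, which they do not mention: *no bracket contains a minus sign*. Does this persist in all degrees, beyond the planar limit, and for the rectangular and cyclic integrals of [3]? We show that it does.

Several descriptions of these coefficients are known. In the planar limit the terms with one trace are the free cumulants [2,4], and Zinn-Justin [5] computed those with two and three traces. His formula exhibits the sign for two traces, but already involves subtractions for three. If moments are used for both matrices, the coefficients are signed monotone Hurwitz numbers [6], and passing to free cumulants gives alternating sums of these.

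The coefficients are also the higher order free cumulants [7] of a deterministic matrix. They are therefore determined, in all orders and genera, by the functional relations of Borot, Charbonnier, Garcia-Failde, Leid and Shadrin [8], whose planar part was studied combinatorially by Lionni [9]. These relations contain both signs as well. Finite $N$ versions are treated in [10–12]. To our knowledge, the general sign rule has been neither stated nor proved.

Its closest relative is Féray's theorem [13], which settled Kerov's conjecture on the characters of the symmetric group as polynomials in the free cumulants of a Young diagram. That theorem concerns different polynomials, and we use neither it nor its proof. We show instead that a change of variables, borrowed from conditionally free probability [14], removes all subtractions from a loop equation.

The rest of sec. 1 fixes notations and states the result for (1.1). Sec. 2 proves the sign rule, directly for several rectangular matrices. Sec. 3 treats the cyclic integrals, the cumulants of matrix elements, and other groups. The trees are constructed in sec. 4, where they are used to locate the vanishing coefficients. Sec. 5 gives a summary and a table.

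### 1.2. Notations and main statement

We write ${\rm tr}=\frac1N{\rm Tr}$ and $\theta_p={\rm tr}A^p$. The free cumulants of $B$ are defined by
$$M(z)=\sum_{k\ge0}z^k\,{\rm tr}B^k=1+\sum_{p\ge1}\phi_p\,x^p,\qquad x=zM(z).\tag{1.2}$$
A partition $\mu\vdash n$ has $\ell(\mu)$ parts $\mu_1\ge\mu_2\ge\cdots$, and $\theta_\mu=\prod\theta_{\mu_i}$, $\phi_\mu=\prod\phi_{\mu_i}$. All matrices may be complex. Functions of $A$ are regarded as Taylor series at $A=0$. In particular
$$F=N^{-2}\log I=\sum_{n\ge1}F_n ,$$
with $F_n$ homogeneous of degree $n$ in $A$. No limit is taken in this definition. One has $F_1=\theta_1\phi_1$.

**Theorem 1.** *For $N\ge n\ge2$ there is an absolutely convergent expansion*
$$nF_n=\sum_{g\ge0}N^{-2g}\sum_{\mu,\nu\vdash n}(-1)^{\ell(\mu)-1}\,T_g(\mu,\nu)\,\theta_\mu\,\phi_\nu\tag{1.3}$$
*whose coefficients $T_g(\mu,\nu)$ are nonnegative integers independent of $N$. Moreover, $T_g(\mu,\nu)>0$ if and only if $\nu$ has no part equal to $1$ and at least one of the following holds:*
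$$g\ge1,\qquad\qquad \mu=\nu=[n],\qquad\qquad \mu_1+\ell(\nu)\le n.\tag{1.4}$$

For $N\ge n$ the functions $\theta_1,\dots,\theta_n,\phi_1,\dots,\phi_n$ are algebraically independent, so (1.3) determines the $T_g$. The choice of variables for $B$ cannot be improved, because each $\phi_n$ is itself a coefficient, namely the planar coefficient of $\theta_n/n$.

## 2. An equation without subtractions

### 2.1. The integral for several matrices

Take a finite oriented graph, with loops and multiple arrows allowed. To each vertex $v$ attach a block $\mathbb C^{N_v}$, and let $1_v$ be the projector of $\bigoplus_v\mathbb C^{N_v}$ on this block. To each arrow $e$, with ends $e^-$ and $e^+$, attach two matrices
$$B_e=1_{e^-}B_e1_{e^+},\qquad A_e=1_{e^+}A_e1_{e^-}.$$
Fix a scale $N>0$, keep the notation ${\rm tr}=\frac1N{\rm Tr}$, and let $U$ run over $\prod_vU(N_v)$. We consider
$$I=\int DU\,\exp N\sum_e{\rm Tr}\,A_eX_e,\qquad X_e=UB_eU^\dagger,\tag{2.1}$$
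with $F$ and $F_n$ defined as before. The integral (1.1) corresponds to one vertex and one loop. Put
$$c_v=N/N_v,\qquad c=\sum_vc_v1_v,\qquad E(Y)=\sum_vc_v\,{\rm tr}(1_vY)\,1_v .$$

Introduce letters $z_e$ which commute with matrices but not with one another. For a word $w=e_1\cdots e_k$ write $z_w=z_{e_1}\cdots z_{e_k}$, and likewise $B_w$, $X_w$. The analogue of (1.2) is
$$M=\sum_wE(B_w)z_w=\sum_vM_v(z)1_v=1+\Phi,\qquad \Phi=\sum_{w\ne\emptyset}\Phi_w\,x_w,\qquad x_e=z_eM_{e^+}(z).\tag{2.2}$$
The substitution $z\mapsto x$ is tangent to the identity, hence invertible, and it only inserts closed paths into words. Thus $\Phi_w=\phi_w1_v$ if $w$ is a closed path based at $v$, and $\Phi_w=0$ otherwise. The numbers $\phi_w$ are the free cumulants of the $B_e$ with respect to $E$ [15]. With one vertex they are the usual multivariate free cumulants.

Let $\partial_e$ be the operator which multiplies each term by its degree in $A_e$.

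**Theorem 2.** *Let $n\ge2$ and $N_v\ge n$ for all $v$. For each arrow $e$, $\partial_eF_n$ is a combination of products of traces ${\rm tr}(A_{e_1}\cdots A_{e_k})$, in which a product of $\ell$ traces has the coefficient*
$$(-1)^{\ell-1}\sum_{g\ge0}N^{-2g}P_g .$$
*Here $P_g$ is a polynomial with nonnegative integer coefficients in the $c_v$ and the $\phi_w$, $2\le|w|\le n$. It depends only on the graph, on $e$, on $g$ and on the product of traces. The series converges absolutely. The same statements hold for $nF_n=\sum_e\partial_eF_n$.*

The rest of this section is the proof.

### 2.2. Trace polynomials

Call *string* either a projector $1_v$ or a product of letters $A_e$ whose consecutive blocks match. A string is *closed* if it begins and ends in the same block. For a closed string $q$ of positive degree, let $\theta_q$ stand for ${\rm tr}\,q$, and let $\mathcal Cq$ be the sum of its $\deg q$ cyclic rotations.

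Let $\mathcal P$ be the algebra with basis the formal monomials
$$f=p\;\theta_{q_1}\cdots\theta_{q_r},\tag{2.3}$$
where $p$ is a string and the $q_i$ are taken up to rotation and order. It is graded by the number of letters $A$.

The polynomial invariants of the $A_e$ under $A_e\mapsto UA_eU^\dagger$ are generated by traces of closed strings [16]. Apply this to ${\rm Tr}(f(A)Y)$, with the blocks of $Y$ as extra arrows. It follows that every matrix-valued polynomial satisfying $f(UAU^\dagger)=Uf(A)U^\dagger$ is represented by an element of $\mathcal P$.

For $f$ as in (2.3) and $h\in\mathcal P$, define
$$\mathcal J(f;h)=\sum_{\substack{p=p'p''\\ \deg p''\ge1}}p'\,E(p''h)\prod_i\theta_{q_i}\;+\;\frac1{N^2}\sum_ip\,h\,c\;\mathcal Cq_i\prod_{j\ne i}\theta_{q_j}.\tag{2.4}$$
Extend this bilinearly, and write $\mathcal Jf=\mathcal J(f;1)$. A term of the first sum, which we call a *cut*, creates one trace. A term of the second, a *join*, removes one. In a product $fh$, the first letter of $p''$, or the trace being removed, belongs either to $h$ or to $f$. Hence
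$$\mathcal J(fh)=f\,\mathcal Jh+\mathcal J(f;h).\tag{2.5}$$
Also $\mathcal J(f;h)=0$ when $f$ has degree $0$.

We need one estimate. Give $\mathcal P$ the $\ell^1$ norm associated with the monomials $p\prod{\rm Tr}\,q_i$, in which the traces are not normalised. The operator $\mathcal J$ sends such a monomial of degree $d$ to a sum of at most $d$ such monomials, each with a coefficient of the form $1/N_v$. Therefore
$$\|\mathcal J\|\le d/\min_vN_v\qquad\text{in degree }d.\tag{2.6}$$

### 2.3. The loop equation

For a matrix-valued function $f(A)$ and a column index $k$ in the block $v$, put
$$(\mathcal Df)_{ik}=\frac1{N_v}\sum_{e:\,e^-=v}\ \sum_{j,l}(A_e)_{lk}\,\frac{\partial f_{ij}}{\partial(A_e)_{lj}},$$
with $j$ in the block $v$ and $l$ in the block $e^+$.

Let us apply $\mathcal D$ to (2.3). Differentiating the traces gives the joins of $\mathcal Jf$. Differentiating the displayed letter of $p=p_1A_ep_2$ gives $p_1A_eE(p_2)$. So the string contributes $\sum p'E(p'')$, summed over the factorisations with $\deg p'\ge1$. Compared with the cuts of $\mathcal Jf$, this sum has the extra term $p$ and lacks the term $E(p)$. Thus
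$$\mathcal D=1+\mathcal J-E.\tag{2.7}$$
By (2.7) and (2.5), $\mathcal Jf$ and $\mathcal J(f;h)$ are well defined on functions, whichever representatives in $\mathcal P$ are chosen.

Let $\langle\cdot\rangle$ be the normalised average in (2.1), and let $\psi_w=\langle X_w\rangle$. By invariance of the Haar measure, the homogeneous parts of $\psi_w$ are represented in $\mathcal P$. Differentiation under the integral gives
$$\mathcal D\psi_w=\sum_e(\psi_{we}-\psi_w\psi_e)A_e\,c .$$
Since $E(X_w)$ does not depend on $U$, we also have $E\psi_w=E(B_w)$. In terms of $\psi=\sum_w\psi_wz_w$ and $\psi^{[e]}=\sum_w\psi_{we}z_w$, eq. (2.7) therefore yields
$$\psi+\mathcal J\psi=M+\sum_e\big(\psi^{[e]}-\psi\,\psi_e\big)A_e\,c .\tag{2.8}$$
The term $-\psi\,\psi_e$ is the obstacle to a sign rule: it changes the sign without changing the number of traces.

### 2.4. Change of variables

Define $\Gamma=(1-\psi^{-1})M$, and expand it in the letters $x$:
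$$\Gamma=\sum_{w\ne\emptyset}\Gamma_wx_w,\qquad \Gamma^{[e]}=\sum_w\Gamma_{we}x_w .$$
The $\Gamma_w$ are a matrix-valued version of the conditionally free cumulants of [14], for the pair of expectations $\langle\cdot\rangle$ and $E$.

We have $\psi-1=\sum_e\psi^{[e]}z_e$. Since $\psi^{[e]}=\psi^{[e]}1_{e^+}$, we also have $\psi^{[e]}z_eM=\psi^{[e]}x_e$. Hence $\Gamma=\sum_e\psi^{-1}\psi^{[e]}x_e$, that is,
$$\Gamma^{[e]}=\psi^{-1}\psi^{[e]},\qquad\Gamma_e=\psi_e.\tag{2.9}$$

Now put $\Delta=\Gamma-\Phi=\sum_{w\neq\emptyset}\Delta_wx_w$ and $\Psi=(1-\Delta)^{-1}$. Because $M=1+\Phi$,
$$\psi^{-1}M=M-\Gamma=1-\Delta,\qquad \psi=M\Psi.\tag{2.10}$$
The series $M$ has degree $0$ in $A$, so $\mathcal J\psi=M\mathcal J\Psi$. Applying (2.5) to $\Psi=1+\Delta\Psi$ gives $(1-\Delta)\mathcal J\Psi=\mathcal J(\Delta;\Psi)$. Consequently
$$\psi^{-1}\mathcal J\psi=\mathcal J(\Delta;\Psi).\tag{2.11}$$

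Multiply (2.8) on the left by $\psi^{-1}$ and insert (2.9)–(2.11). The result is
$$\Delta=\sum_e\big(\Gamma^{[e]}-\Gamma_e\big)A_e\,c-\mathcal J(\Delta;\Psi).$$
The troublesome subtraction now merely deletes the constant term of $\Gamma^{[e]}$. For every nonempty word $w$, the coefficient of $x_w$ reads
$$\boxed{\ \Delta_w=\sum_e(\Phi_{we}+\Delta_{we})A_e\,c\;-\sum_{w=w_1\cdots w_r}\mathcal J\big(\Delta_{w_1};\Delta_{w_2}\cdots\Delta_{w_r}\big)\ }\tag{2.12}$$
where $r\ge1$ and the $w_i$ are nonempty. The remaining minus sign always comes with a change of the number of traces by one.

### 2.5. Solution

Let $\Delta_w^{(d)}$ be the part of degree $d$ in $A$. Eq. (2.12) gives $\Delta_w^{(0)}=0$. For $d\ge1$, move the term $r=1$ to the left:
$$(1+\mathcal J)\Delta^{(d)}_w=S^{(d)}_w .$$
The right side involves only parts of $\Delta$ of degree less than $d$, because each factor in a term with $r\ge2$ has degree at least $1$. If $d<\min N_v$, the bound (2.6) gives
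$$\Delta_w^{(d)}=\sum_{m\ge0}(-\mathcal J)^mS_w^{(d)}.\tag{2.13}$$

Regard $N^{-2}$, the $c_v$ and the $\phi_w$ with $|w|\ge2$ as indeterminates. Call an expression *positive* if it is a combination of the signed monomials $(-1)^rp\,\theta_{q_1}\cdots\theta_{q_r}$ with coefficients in $\mathbb N[c,\phi][[N^{-2}]]$.

Sums and products of positive expressions are positive. So is $-\mathcal J(f;h)$ when $f$ and $h$ are, since every term of (2.4) changes the number of traces by one. In degree $d$, a nonzero term of (2.13) with $j$ joins has at most $d+j$ cuts, so each power of $N^{-2}$ receives finitely many contributions. By induction on $d$, (2.13) defines a positive expression for every $\Delta_w^{(d)}$.

Run the same induction with each $\phi_w$ replaced by $|\phi_w|$. No cancellation occurs, and (2.6) shows that the expressions converge absolutely for $d<\min N_v$. Their values are then the actual functions $\Delta_w^{(d)}$.

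The induction also shows that, in each term of $\Delta_w$, the arrows indexing the $\phi$'s are those of $w$ together with those of the letters $A$, counted with multiplicity.

Finally $\partial_eF={\rm tr}(\psi_eA_e)$ and $\psi_e=\Phi_e+\Delta_e$. For $n\geq2$ this gives
$$\partial_eF_n={\rm tr}\big(\Delta_e^{(n-1)}A_e\big).\tag{2.14}$$
This last step adds one trace and no sign. Theorem 2 follows, and with it the expansion (1.3). ∎

## 3. Special cases and extensions

### 3.1. Rectangular matrices

The cyclic integrals introduced in [3] are
$$I^{(K)}=\int\prod_{k=1}^KDU_k\,\exp N\sum_{k=1}^K{\rm Tr}\,A_kU_{k+1}B_kU_k^\dagger,\qquad U_k\in U(N_k),$$
with $k$ taken modulo $K$. They are the case of (2.1) in which the graph is an oriented cycle. The only traces are $\theta_p={\rm tr}(A_1\cdots A_K)^p$.

There is one closed path of each length $Kp$ at each vertex, so the letters may be taken to commute in (2.2). One finds $M_v=1+c_vH$, and $\phi_w=c_v\phi_p$ for the closed path of length $Kp$ based at $v$, where
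$$H=\sum_{p\ge1}z^p\,{\rm tr}(B_K\cdots B_1)^p=\sum_{p\ge1}\phi_px^p,\qquad x=z\prod_{k=1}^K(1+c_kH).\tag{3.1}$$
For $K=2$ and $N=N_1\le N_2$, the $\phi_p$ are the rectangular free cumulants of Benaych-Georges [17].

Theorem 2, applied with $e=1$, says the following. *For $K\ge2$ and all $N_k\ge Kn$, the quantity $nF_{Kn}$ has an expansion of the form (1.3), in which the $T_g(\mu,\nu)$ are polynomials in $c_1,\dots,c_K$ with nonnegative integer coefficients.* The criterion (1.4) is not asserted here.

*Example.* At leading order in $N^{-2}$,
$$2F_{2K}=(c_1\cdots c_K)^2\Big[\theta_2\phi_2-\theta_1^2\Big(\phi_2\sum_kc_k+\phi_1^2\sum_{k<l}c_kc_l\Big)\Big].$$

### 3.2. Cumulants of matrix elements

Let $B_1,\dots,B_n$ be $N\times N$ matrices, with $N\ge n\ge2$, and let $X_i=UB_iU^\dagger$ with $U$ Haar distributed. For a permutation $\rho$ of $\{1,\dots,n\}$, let $\phi_\rho$ be the product of the free cumulants $\phi_{i_1\cdots i_k}$ over its cycles $(i_1\cdots i_k)$.

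*If $\sigma$ is a permutation with $\ell$ cycles, the classical joint cumulant of the corresponding matrix elements is*
$$\kappa_n\big((X_1)_{1\sigma(1)},\dots,(X_n)_{n\sigma(n)}\big)=(-1)^{\ell-1}\sum_{g\ge0}N^{2-2g-\ell-n}\sum_\rho T_g(\sigma,\rho)\,\phi_\rho ,\tag{3.2}$$
*where $\rho$ runs over the permutations without fixed points and the $T_g(\sigma,\rho)$ are nonnegative integers.*

To see this, take one vertex with $n$ loops, and let $A_i$ have a single nonzero entry $u_i$, in position $(\sigma(i),i)$. The coefficient of $u_1\cdots u_n$ in $N^2F$ is $N^n\kappa_n$. Among the products of traces which are linear in each $A_i$, exactly one does not vanish. It has $\ell$ factors and equals $N^{-\ell}u_1\cdots u_n$. Apply Theorem 2 with $e=1$, and recall from sec. 2.5 that each index occurs once among the $\phi$'s.

Thus the Weingarten expansion of these cumulants has coefficients of a single sign once it is written in free cumulants.

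*Example.* Take all $B_i=B$, with $\phi_2,\dots,\phi_n\ge0$, and let $\sigma$ be a full cycle. Every proper subproduct has mean zero, by invariance under diagonal unitaries. The cumulant is then a moment, and we obtain an inequality valid at finite $N\ge n$:
$$N^{n-1}\int DU\;X_{12}X_{23}\cdots X_{n1}\ \ge\ \phi_n .$$

### 3.3. Other groups

For $\beta>0$, consider the Dunkl operators
$$\mathsf D_i=\frac\partial{\partial a_i}+\frac\beta2\sum_{j\ne i}\frac{1-s_{ij}}{a_i-a_j},$$
where $s_{ij}$ exchanges $a_i$ and $a_j$. There is a unique symmetric entire function $I^{(\beta)}$ of $a_1,\dots,a_N$ such that [18]
$$\sum_i\Big(\frac2{\beta N}\mathsf D_i\Big)^kI^{(\beta)}=\Big(\sum_ib_i^k\Big)I^{(\beta)}\quad(k\ge1),\qquad I^{(\beta)}(0)=1.\tag{3.3}$$
For $\beta=1,2,4$ it is the average of $\exp\frac{\beta N}2{\rm Tr}AUBU^{-1}$ over the orthogonal, unitary or symplectic group, where $A$ and $B$ are self-adjoint with eigenvalues $a_i$ and $b_i$. For $\beta=4$, Tr means the real part of the quaternionic trace. Put
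$$F^{(\beta)}=\frac2{\beta N^2}\log I^{(\beta)},\qquad\eta=\frac2{\beta N^2},\qquad\epsilon=\frac1N\Big(1-\frac2\beta\Big).$$

**Theorem 3.** *For $n\ge2$ and $N>(n-1)(1+|1-2/\beta|)$ there is an absolutely convergent expansion*
$$nF_n^{(\beta)}=\sum_{g,m\ge0}\eta^g\epsilon^m\sum_{\mu,\nu\vdash n}(-1)^{\ell(\mu)-1}\,T_{g,m}(\mu,\nu)\,\theta_\mu\phi_\nu ,$$
*where the $T_{g,m}$ are nonnegative integers independent of $N$ and $\beta$.*

*Proof.* Let $\psi_k=(I^{(\beta)})^{-1}(\frac2{\beta N}\mathsf D_1)^kI^{(\beta)}$. It is symmetric in $a_2,\dots,a_N$, hence a series in $a=a_1$ and the $\theta_p$. Define $E(a^j\theta_\lambda)=\theta_j\theta_\lambda$, with $\theta_0=1$. Then (3.3) says that $E\psi_k={\rm tr}B^k$. As $I^{(\beta)}$ is symmetric, the Leibniz rule applies and gives
$$\frac2{\beta N}\mathsf D_1\psi_k=\psi_{k+1}-\psi_k\psi_1 .$$
Next,
$$\frac aN\sum_{i\ne1}\frac{a^j-a_i^j}{a-a_i}=a^j+\sum_{i=1}^ja^{j-i}\theta_i-\theta_j-\frac jNa^j .$$
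It follows that $\frac2{\beta N}a\mathsf D_1=1+\mathcal J-E$, where now, for $f=a^j\theta_\lambda$,
$$\mathcal J(f;h)=\theta_\lambda\sum_{i=1}^ja^{j-i}E(a^ih)+h\Big(\eta\sum_pp\,a^p\frac\partial{\partial\theta_p}-\epsilon\,a\frac\partial{\partial a}\Big)f .\tag{3.4}$$
The product rule (2.5) and the loop equation (2.8) hold with this $\mathcal J$, and therefore so does (2.12).

The new term keeps the number of traces and enters $-\mathcal J$ with the coefficient $+j\epsilon$. The bound (2.6) becomes $d(1+|1-2/\beta|)/N$. The induction of sec. 2.5 thus goes through with coefficients in $\mathbb N[\phi][[\eta,\epsilon]]$. We conclude with $\sum_nnF_n^{(\beta)}=E(a\psi_1)$. ∎

*Remark.* Up to normalisations, the linear operator $\mathcal J(\,\cdot\,;1)$ is familiar from the theory of Jack polynomials [19,20]. The parameters $2/\beta$ and $1-2/\beta$ are those which Lassalle proposed in that theory [21].

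## 4. Diagrammatic expansion and combinatorics

### 4.1. Rooted trees

We return to (1.1). Words reduce to their lengths $k\ge1$, and strings to powers of $A$. To a term $(-1)^{\ell(\lambda)}A^j\theta_\lambda$ of $\Delta_k$ we attach the *state* $(k,j,\lambda)$. Iterating (2.12) produces plane rooted trees with four kinds of vertices, whose states are computed from the leaves.

- A *leaf* carries a label $q\ge2$ and the weight $\phi_q$. Its state is $(q-1,1,\emptyset)$.
- A *shift* has one child, of state $(k,j,\lambda)$ with $k\ge2$. Its state is $(k-1,j+1,\lambda)$.
- A *cut* has $r\ge1$ ordered children, of states $(k_s,j_s,\lambda^s)$, and carries an integer $i$ with $1\le i\le j_1$. Its state is
$$\Big(\sum k_s,\ \ j_1-i,\ \ \textstyle\bigcup\lambda^s\cup\{i+j_2+\dots+j_r\}\Big).$$
- A *join* has $r\ge1$ ordered children, carries a marked box of the Young diagram $\lambda^1$, and has weight $N^{-2}$. If the box lies in a row of length $m$, its state is
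$$\Big(\sum k_s,\ \ m+\sum j_s,\ \ \textstyle\bigcup\lambda^s\setminus\{m\}\Big).$$

The leaves and shifts come from the first sum of (2.12). The cuts and joins come from the two sums of (2.4). At every vertex, $k+j+|\lambda|$ is the sum of the leaf labels of its subtree.

By (2.14), *$T_g(\mu,\nu)$ is the number of these trees which have $g$ joins, leaf labels forming the partition $\nu$, and a root of state $(1,j,\lambda)$ with $\mu=\lambda\cup\{j+1\}$.* This provides rooted objects of the kind sought in [3].

Call $j+1$ the *root part* of $\mu$. We have $\psi_1=\sum_pp\,A^{p-1}\partial F/\partial\theta_p$, and the monomials $A^j\theta_\lambda$ of degree $n-1$ are linearly independent for $N\ge n$. So if the part $p$ occurs $m_p$ times in $\mu$, a fraction $p\,m_p/n$ of the trees have root part $p$. In particular, if $T_g(\mu,\nu)>0$, every part of $\mu$ is the root part of some tree.

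*Example.* The only tree counted by $T_0([2,2],[2,2])$ consists of two leaves labelled 2, a cut of state $(2,0,[2])$, and a shift. It gives the term $-\frac14\theta_2^2\phi_2^2$ in the table of [3].

### 4.2. Which terms occur

We now prove the criterion of Theorem 1. Leaf labels are at least 2, so we may assume that $\nu$ has no part 1. Write $L=\ell(\nu)$, so that $n\ge2L$. Call a tree *bare* if it consists of a leaf followed by shifts. A bare tree with label $q$ has $\lambda=\emptyset$, and its $j$ can take any value from $1$ to $q-1$.

*Necessity.* Only $g=0$ is concerned. We claim that, in a tree without joins which is not bare, $|\lambda|$ is at least the number of leaves.

A shift preserves this property. At a cut, by induction, the number of leaves of child $s$ is at most $1+|\lambda^s|$ and at most $j_s+|\lambda^s|$, whether that child is bare or not. Hence
$$|\lambda|=(i+|\lambda^1|)+\sum_{s\ge2}(j_s+|\lambda^s|)$$
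is at least the total number of leaves, which proves the claim.

Now choose a tree with root part $\mu_1$. If it is bare, then $\mu=\nu=[n]$. Otherwise $n-\mu_1=|\lambda|\ge L$.

*Sufficiency for $g=0$.* A cut with one child, added at the root, splits the root part in any prescribed way. Since every part can be the root part, the property $T_g(\mu,\nu)>0$ passes from $\mu$ to all its refinements, for any $g$. A bare tree gives $\mu=\nu=[n]$. We need two more constructions.

(a) *Two parts $m$ and $n-m$, with $L\le m\le n-L$.* Choose bare trees with labels $\nu_s$ and with $\sum j_s=m$. Combine them by one cut with $i=j_1$, then shift until $k=1$.

(b) *Three parts $m_1,m_2,m_3$, all less than $L$.* Since $n\ge2L$, any two of them have a sum exceeding $L$. In particular $m_1\ge2$.

Combine $m_1$ of the leaves, unshifted, by a cut. This creates the part $m_1$. Shift until $k=1$, after which $j\ge m_1-1\ge1$. Use this tree as the first child of a second cut, whose other children are bare trees on the remaining $L-m_1$ leaves.

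The part created by the second cut can take any value from $L-m_1+1$ to $n-L-1$. This range contains $m_2$, because $m_1+m_2>L$ and $m_2<L\le n-L$. Choose that value and shift until $k=1$. The root part is then $m_3$.

Now let $\mu$ be any partition with $\mu_1\le n-L$. As long as there are at least four parts, merge the two smallest. Their sum is at most $n/2\le n-L$. We end with two or three parts, all at most $n-L$. If one of them is at least $L$, then $\mu$ refines a partition of type (a). Otherwise there are three parts, and $\mu$ refines a partition of type (b).

*Sufficiency for $g\ge1$.* Start from (a) with $m=L$ and add a join with one child at the root. This gives $T_1([n],\nu)>0$. A further cut followed by a join raises $g$ by one and restores $\mu=[n]$. Every partition refines $[n]$, so the proof of Theorem 1 is complete. ∎

## 5. Summary of results and table

In low degree, the character expansion of $I$ [3] gives closed forms. Take $\theta_1=0$, and put $y=N^{-2}$ and $D_n=\prod_{k=1}^{n-1}(1-k^2y)$. Then $2D_2F_2=\theta_2\phi_2$, $3D_3F_3=\theta_3\phi_3$, and
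$$4D_4F_4=\theta_4\big((1+y)\phi_4+5y\,\phi_2^2\big)-\theta_2^2\Big((2-3y)\phi_4+\frac{1-4y+15y^2}{1-y}\,\phi_2^2\Big),$$
$$5D_5F_5=\theta_5\big((1+5y)\phi_5+35y\,\phi_3\phi_2\big)-5\,\theta_3\theta_2\Big((1-2y)\phi_5+\frac{1+5y+14y^2}{1-y}\,\phi_3\phi_2\Big).$$
The numerators contain both signs. Their expansions in $y$, after division by $D_n$, do not:

| $\mu$ | $\nu$ | $T_0$ | $T_1$ | $T_2$ |
|---|---|---|---|---|
| [2] | [2] | 1 | 1 | 1 |
| [3] | [3] | 1 | 5 | 21 |
| [4] | [4] | 1 | 15 | 161 |
| [4] | [2,2] | 0 | 5 | 70 |
| [2,2] | [4] | 2 | 25 | 252 |
| [2,2] | [2,2] | 1 | 11 | 117 |
| [5] | [5] | 1 | 35 | 777 |
| [5] | [3,2] | 0 | 35 | 1050 |
| [3,2] | [5] | 5 | 140 | 2835 |
| [3,2] | [3,2] | 5 | 180 | 4135 |

The pattern of signs in the planar table of [3] thus holds in every degree and genus, for all the integrals (2.1), and in the form of Theorem 3 for every $\beta$. In each case it comes from the single equation (2.12). All our statements concern one degree $n$ at a time, and we have not studied the convergence of the sum over $n$. It would be interesting to obtain the trees of sec. 4 directly from the signed Feynman diagrams of [3], by a sign-reversing involution.
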